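\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{Near-linear-time Bayesian computation for low-photon imaging problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that total-variation posteriors in low-photon imaging can be sampled in time that is linear in the number $n$ of pixels, up to logarithmic factors. We consider Poisson, binomial and geometric data, a local and possibly rank-deficient forward operator, the isotropic total-variation prior, and a non-negativity constraint. These posteriors are neither smooth nor strongly log-concave. We prove that they nevertheless satisfy transport and Poincar\'e inequalities whose constants are independent of $n$ and polynomial in the local parameters of the model. Three consequences follow. From a cold start, a single-site Gibbs sampler comes within $\varepsilon$ of the exact posterior in total variation distance after $O(n\log^2(n/\varepsilon))$ pixel updates. The reflected Langevin diffusion of Melidonis, Dobson, Altmann, Pereyra and Zygalakis has a spectral gap that is uniform in $n$ and survives the removal of the smoothing. Their reflected MYULA algorithm attains any given per-pixel accuracy with a step size and a number of iterations that do not depend on $n$. Isotropy is essential: for anisotropic total variation, no such polynomial bound on the Poincar\'e constant holds.
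\end{abstract}

{\footnotesize\noindent\textbf{Key words.} Low-photon imaging, total variation, Gibbs sampler, reflected Langevin diffusion, transport inequalities.}

\section{Introduction}

In fluorescence microscopy, astronomy and single-photon LIDAR, a detector may record only a few photons per pixel, and often none. Very different images are then compatible with the same data, so a reconstruction is of limited use without a measure of its uncertainty. The Bayesian approach provides one, at the price of sampling a distribution with one coordinate per pixel.

The analysis of such samplers is delicate. The intensities are constrained to be non-negative, the gradient of the log-likelihood blows up at the boundary, and the total-variation (TV) prior is not differentiable. More seriously, there is no strong convexity. A detector that records no photon contributes a linear term to the potential, the forward operator may have a large kernel, and the prior is linear along rays.

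Melidonis et al.\ \cite{source} addressed the first three difficulties by smoothing the potential and reflecting the Langevin stochastic differential equation (SDE) at the boundary. They proved exponential ergodicity, with a rate whose dependence on the model and on the number $n$ of pixels is not quantified, and derived several Markov chain Monte Carlo (MCMC) algorithms. These perform well with $n=256^2$, and non-asymptotic rates were left as an open problem. Further samplers for Poisson data appear in \cite{Klatzer,Faye}. The available quantitative theory, reviewed in Section \ref{sec:related}, requires strong convexity or a large-sample regime, or else gives a cost that exceeds $n$ by a power of $n$. It therefore leaves open a basic question: as images grow, must uncertainty quantification become much more expensive than reading the data?

We show that it need not. The main result is a transport inequality for the posterior, with a constant that does not depend on $n$. The constant is polynomial in the photon counts, the strength of the prior, the width of the blur and the size of the unobserved regions, and none of these has to be small. From it we obtain a sampler for the exact posterior with total cost $n\,\mathrm{polylog}(n/\varepsilon)$, and dimension-free guarantees for the reflected SDE and the basic algorithm of \cite{source}. With periodic boundary conditions, the results cover all three problems studied there: Poisson deblurring, binomial denoising and geometric inpainting.

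Section \ref{sec:problem} describes the models. Section \ref{sec:ineq} states the main inequality, explains where it comes from, and discusses related work. Section \ref{sec:mcmc} contains the algorithmic results, which Section \ref{sec:examples} applies to random data. The longer proofs are collected in the appendices.

\section{Problem Statement}\label{sec:problem}

\subsection{Observation models}

The pixels form a discrete torus $\Lambda=\prod_{\alpha=1}^d\Z/L_\alpha\Z$ with $d\ge2$ and $L_\alpha\ge2$. We write $n=|\Lambda|$, $e_1,\dots,e_d$ for the lattice directions, and $\dist$ for the graph distance. An image $x\in\R_+^n$ is observed through a matrix $A$ with non-negative entries, whose $k$-th row has non-empty support $J_k$. Up to an additive constant, the negative log-likelihood is the case $b=0$ of
\begin{equation}\label{eq:f}
f^b(x)=\langle a,x\rangle-\sum_k y_k\log\varrho(s_k(x)),\qquad a=A^Tc,\qquad s_k(x)=(Ax)_k+b .
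\end{equation}
For Poisson counts $y_k$ we have $\varrho(s)=s$ and $c_k=1$. For binomial data, with $y_k$ detections in $t_k$ periods, $\varrho(s)=1-e^{-s}$ and $c_k=t_k-y_k$. For geometric data, with first detection in period $t_k$, $\varrho(s)=1-e^{-s}$, $y_k=1$ and $c_k=t_k-1$.

\subsection{Bayesian model and assumptions}

Let $D_ix=(x_{i+e_\alpha}-x_i)_{\alpha\le d}$ and let $|\cdot|$ be the Euclidean norm. The isotropic TV penalty and its Moreau--Yosida envelope are
\[
g(x)=\theta\sum_{i\in\Lambda}|D_ix|,\qquad g^\lambda(x)=\min_{p\in\R^n}\Big\{g(p)+\frac{|p-x|^2}{2\lambda}\Big\},\qquad g^0=g .
\]
Put $U^{\lambda,b}=f^b+g^\lambda$, and let $\pi^{\lambda,b}_M$ be the probability measure on $[0,M]^n$ with density proportional to $e^{-U^{\lambda,b}}$. We omit $M$ when $M=\infty$, and the superscripts when $\lambda=b=0$. Thus $\pi$ is the exact posterior and $\pi^{\lambda,b}$ is the approximation introduced in \cite{source}.

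We assume the following throughout. It collects the local parameters of the model into one integer $B\ge2$.

\begin{hypothesis}\label{hyp}\leavevmode
\begin{enumerate}[(i)]
\item $1/B\le\theta\le B$, and $y_k\in\{0,1,\dots,B\}$ and $0\le c_k\le B$ for every $k$.
\item The non-zero entries of $A$ lie in $[1/B,B]$, there are at most $B$ of them in each row and column, and each $J_k$ has diameter at most $B$.
\item Every translate of $\{0,\dots,B\}^d$ in $\Lambda$ contains a pixel $j$ with $a_j\ge1/B$.
\end{enumerate}
\end{hypothesis}

There is no condition on the singular values of $A$, and all the counts may be zero. Part (iii) only limits the size of the regions that are unobserved or saturated. Since $\langle a,x\rangle+g(x)$ is homogeneous of degree one and positive on $\R_+^n\setminus\{0\}$, and $g-g^\lambda$ is bounded, all the measures above are well defined.

In the statements below,
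\[
K=B^{C},\qquad\text{where $C$ is a sufficiently large constant depending only on $d$.}
\]

\section{Dimension-free inequalities for the posterior}\label{sec:ineq}

\subsection{A transport inequality}

Let $H(\nu|\mu)$ denote relative entropy and let $\Phi(t)=\sqrt{1+t^2}-1$. This cost is quadratic near zero and linear at infinity, as the exponential tails of the posterior require.

\begin{theorem}\label{thm:main}
Let $\mu=\pi_M^{\lambda,b}$ with $0\le\lambda\le1/K$, $0\le b\le1$ and $K\le M\le\infty$. Then $\E_\mu x_i\le K$ for every pixel $i$. For every probability measure $\nu$ there is a coupling $(X,X')$ of $\mu$ and $\nu$ such that
\begin{equation}\label{eq:T}
\sum_{i\in\Lambda}\E\,\Phi(X_i-X_i')\le K\,H(\nu|\mu).
\end{equation}
Moreover, for every Lipschitz function $\varphi$,
\begin{equation}\label{eq:PI}
\Var_\mu\varphi\le K\,\E_\mu|\nabla\varphi|^2 .
\end{equation}
\end{theorem}

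\begin{proof} See Appendix \ref{app:main}. \end{proof}

To explain the proof, let $x\mapsto x+v(x)$ be the optimal map from $\mu$ to $\nu$. The entropy $H(\nu|\mu)$ controls the Jacobian $\nabla v$ and the convexity defect of the potential along $v$, and we must deduce a bound on $v$ itself. Each of the three irregularities discussed in \cite{source} contributes one step.

\paragraph{The prior.} The norm $|D_ix|$ is curved in every direction except that of $D_ix$. This flat direction rotates when one pixel is changed slightly, whereas $v$ varies little. Hence the entropy controls all the differences $v_i-v_j$ between nearby pixels. A localised Lyapunov argument removes the configurations in which $|D_ix|$ is large.

\paragraph{The likelihood.} A detected photon repels the posterior from the singularity of its likelihood term. This gives a Hardy inequality, and with it a bound on $v_i/s_k$ for $i\in J_k$.

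\paragraph{The positivity constraint.} It remains to control a common displacement of the pixels in a large region without photons. Here the constraint forces $v_i=0$ on $\{x_i=0\}$, and the linear term $\langle a,x\rangle$ presses the image against that boundary. One integration by parts turns these two facts into the required bound.

\subsection{Exponential ergodicity of the reflected SDE}

For $\lambda,b>0$, the reflected SDE of \cite{source} is
\begin{equation}\label{eq:RSDE}
dX_t=-\nabla U^{\lambda,b}(X_t)\,dt+\sqrt2\,dW_t+d\kappa_t ,
\end{equation}
where $\kappa_t$ is the normal reflection term on $\partial\R_+^n$. Its semigroup $\mathcal P_t$ is the one associated with the Dirichlet form $\int|\nabla\varphi|^2d\pi^{\lambda,b}$, so \eqref{eq:PI} is equivalent to the following statement.

\begin{corollary}
If $0<\lambda\le1/K$ and $0<b\le1$, then for all $t\ge0$ and $\varphi\in L^2(\pi^{\lambda,b})$,
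\[
\Var_{\pi^{\lambda,b}}(\mathcal P_t\varphi)\le e^{-2t/K}\Var_{\pi^{\lambda,b}}(\varphi).
\]
\end{corollary}

\subsection{The role of isotropy}

The anisotropic penalty $\theta\sum_i\|D_ix\|_1$ is within a factor $\sqrt d$ of $g$, and the two are often used interchangeably. Theorem \ref{thm:main} is false for it. In particular, the theorem is not a consequence of log-concavity and locality alone.

\begin{proposition}\label{prop:aniso}
There is $c_0>0$ such that, for all large $B$, some Poisson denoising problem with $d=2$ and $A=I$ satisfies Hypothesis \ref{hyp}, while its posterior under the anisotropic penalty has Poincar\'e constant at least $\exp(c_0B^{2/3})$.
\end{proposition}

\begin{proof} See Appendix \ref{app:aniso}. \end{proof}

\subsection{Related work}\label{sec:related}

The closest quantitative result for constrained Poisson models that we know of is due to Wang, Chen and Chewi \cite{WCC}. They prove a Poincar\'e inequality near the mode, assuming strong concavity in the unconstrained coordinates and a sample size that is large compared with the dimension. This is the opposite of the low-photon regime. Dimension-independent convergence of block samplers in imaging was studied in \cite{MTM}, and in \cite{Flock} for deblurring with a smoothed TV prior. Those results concern Gaussian noise and rely on a non-degenerate quadratic part in the potential.

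Among general results, $n^{o(1)}$ gradient queries suffice for smooth, well-conditioned targets \cite{OpenAI}. For composite targets, $\widetilde O(\sqrt n)$ iterations suffice given a sampling oracle for the non-smooth part \cite{LiuChewi}, each iteration acting on all $n$ coordinates. Bounds for general log-concave targets involve polynomially many evaluations of the potential \cite{KV}. The recent bounds for MYULA in \cite{XinZhang}, the bounds on the bias of marginals in \cite{deloc}, and the entropy contraction of the Gibbs sampler in \cite{ALZ} all assume strong convexity. The recently proved Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL,BK}) reduces \eqref{eq:PI} to a bound on the operator norm of the covariance. It does not provide that bound, which is exactly what fails in Proposition \ref{prop:aniso}.

Our proofs use several known ideas. For the product exponential measure, an inequality of the form \eqref{eq:T} is due to Talagrand \cite{Talagrand}. The entropy identity in Lemma \ref{lem:deficit}, and the use of its Jacobian term as a substitute for strong convexity, follow Cordero-Erausquin \cite{CE02,CE17}. The boundary condition on $v$ is a static counterpart of the killing in the derivative formula of Deuschel and Zambotti \cite{DZ}. Lemma \ref{lem:drift} is a spatially localised form of the Lyapunov method of \cite{BBCG}. Curvature that is present only with positive probability was exploited for random surfaces in \cite{MP}. The comparison of a transport map with its one-coordinate parts is inspired by \cite{ALZ}, and our analysis of the Langevin algorithm adapts that of \cite{DMM}.

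\section{MCMC methods}\label{sec:mcmc}

\subsection{Gibbs sampling of the exact posterior}

Let $\Gamma_M$ be the random-scan Gibbs kernel for $\pi_M$: it picks a pixel uniformly at random and redraws its value in $[0,M]$ from the conditional distribution given the other pixels. No smoothing is involved.

\begin{theorem}\label{thm:gibbs}
For $K\le M<\infty$ and every probability measure $\nu$ on $[0,M]^n$,
\begin{equation}\label{eq:contract}
H(\nu\Gamma_M|\pi_M)\le\Big(1-\frac1{KMn}\Big)H(\nu|\pi_M).
\end{equation}
If $\varepsilon\in(0,1)$, $M=K\log(n/\varepsilon)$ and $\nu_0$ is uniform on $[0,1]^n$, then
\[
\|\nu_0\Gamma_M^N-\pi\|_{\rm TV}\le\varepsilon\qquad\text{for all }N\ge K^3\,n\log^2(n/\varepsilon).
\]
Each update can be carried out exactly with at most $KM$ operations in expectation.
\end{theorem}

\begin{proof} See Appendix \ref{app:alg}. \end{proof}

An operation here is a real arithmetic operation, an evaluation of an elementary function, or a uniform random draw. The total expected cost is $O(K^5n\log^3(n/\varepsilon))$. Since writing down an image takes $n$ operations, the dependence on $n$ is optimal up to logarithms.

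\subsection{Reflected MYULA}

The reflected Moreau--Yosida unadjusted Langevin algorithm of \cite{source} is
\begin{equation}\label{eq:myula}
X_{m+1}=\operatorname{abs}\big(X_m-\delta\nabla U^{\lambda,b}(X_m)+\sqrt{2\delta}\,Z_{m+1}\big),
\end{equation}
where the $Z_m$ are independent standard Gaussian vectors and $\operatorname{abs}$ is the componentwise absolute value. We measure its error in the per-pixel Wasserstein distance
\[
\cW(\nu,\pi)=\inf\Big\{\frac1n\sum_i\E|X_i-X_i'|:\ X\sim\nu,\ X'\sim\pi\Big\}.
\]
This distance bounds the mean absolute bias, over the pixels, of the posterior mean and of any other $1$-Lipschitz pixelwise statistic.

\begin{theorem}\label{thm:myula}
Let $\lambda,b\in(0,1]$, $\delta>0$ and $X_0=x_0\in\R_+^n$, and let $\bar\nu_N$ be the average of the laws of $X_1,\dots,X_N$. Then
\[
\cW(\bar\nu_N,\pi)\le K\big(\sqrt{\mathcal E}+\mathcal E\big),\qquad
\mathcal E=\frac{1+|x_0|^2/n}{N\delta}+\frac{\delta}{b^2}+\lambda+b\log\frac eb .
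\]
\end{theorem}

\begin{proof} See Appendix \ref{app:alg}. \end{proof}

The comparison is with the exact posterior, so the bound includes the errors of smoothing, discretisation and reflection. For $x_0\in[0,1]^n$ and $\tau=(\varepsilon/K)^2$, accuracy $O(\varepsilon)$ is obtained with
\[
\lambda\le\tau,\qquad b=\frac{\tau}{\log(e/\tau)},\qquad\delta=\tau b^2,\qquad N=\big\lceil\tau^{-4}\log^2(e/\tau)\big\rceil .
\]
None of these values depends on $n$. They are conservative, and are not meant as tuning advice.

\section{Deblurring, denoising and inpainting}\label{sec:examples}

For random data, the largest count and the largest unobserved region grow with $n$. The polynomial dependence of $K$ on $B$ ensures that this costs only logarithms.

\begin{corollary}
Fix $\theta>0$ and a non-zero, non-negative, finitely supported kernel. Form $A$ by keeping each row of the corresponding periodic convolution matrix independently with a fixed probability in $(0,1]$. Let the data be Poisson, binomial with a fixed number of periods, or geometric, generated from an image with values in a fixed compact subset of $(0,\infty)$. For large $n$, with probability at least $1-1/n$, the posterior can be sampled to total variation error $\varepsilon$ in $n\,\mathrm{polylog}(n/\varepsilon)$ expected operations.
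\end{corollary}

\begin{proof}
The variables $y_k$ and $c_k$ have uniformly exponential tails. Each row of the convolution matrix is, independently and with probability bounded below, kept with $c_k\ge1$. Union bounds over the rows and over the $n$ boxes in part (iii) show that Hypothesis \ref{hyp} holds with $B=O(\log n)$, with the stated probability. Apply Theorem \ref{thm:gibbs}.
\end{proof}

For Poisson data the proof uses only the upper bound on the intensities, so the image may contain completely dark regions of any size.

\section{Conclusion}

Under an isotropic TV prior, low-photon posteriors satisfy dimension-free functional inequalities and can be sampled in near-linear time. The positivity constraint and the singular likelihood, which complicate the design of algorithms, supply part of the coercivity that makes this possible. We have not optimised the exponent $C$, and the value given by the proof is too large to predict running times. Non-local operators, as in tomography, are not covered, and neither are the accelerated and Metropolised schemes of \cite{source}.

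\appendix

\section{Proof of the transport inequality}\label{app:main}

The letter $P$ denotes a quantity of the form $B^{C'}$, with $C'$ depending only on $d$, which may change from line to line. At the end $K$ is taken larger than all of them.

Until the proof of Theorem \ref{thm:main} we work in the \emph{regular case}: $0<\lambda\le1/P$, $0<b\le1$ and $P\le M<\infty$ for a sufficiently large $P$, and $\nu$ has a positive Lipschitz density on $Q=[0,M]^n$. Write $U=U^{\lambda,b}$, $\mu=\pi_M^{\lambda,b}$, $\E=\E_\mu$ and $H=H(\nu|\mu)$.

\subsection{Preliminaries}

Let $p(x)=\prox_g^\lambda(x)$ be the minimiser defining $g^\lambda(x)$. Then
\begin{equation}\label{eq:subgrad}
\nabla g^\lambda(x)=\frac{x-p(x)}\lambda=\theta\sum_iD_i^T\sigma_i,\qquad|\sigma_i|\le1,\qquad\sigma_i=\frac{D_ip}{|D_ip|}\ \text{ if }D_ip\ne0 .
\end{equation}
Set $U_0=\langle a,\cdot\rangle+g^\lambda$, $G=B^3+2dB$ and $\gamma_k=(\varrho'/\varrho)(s_k)>0$. For both choices of $\varrho$,
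\begin{equation}\label{eq:forces}
|\partial_jU_0|\le G,\qquad\partial_jU=\partial_jU_0-\sum_ky_k\gamma_kA_{kj}\le G,\qquad\frac1{s_k}-1\le\gamma_k\le\frac1{s_k},
\end{equation}
and $\|p(x)-x\|_\infty\le\lambda G$. As $\varrho$ is concave, for $x,x+u\in Q$ we have
\begin{equation}\label{eq:concave}
\log\varrho(s_k(x+u))-\log\varrho(s_k(x))\le\log\big(1+\gamma_k(x)(Au)_k\big).
\end{equation}
For Lipschitz $\varphi$ and a Lipschitz vector field $\xi$, the divergence theorem gives
\begin{equation}\label{eq:ibp}
\E\big[\xi\cdot\nabla\varphi+\varphi(\dv\xi-\xi\cdot\nabla U)\big]=\int_{\partial Q}\varphi\,(\xi\cdot\hat n)\,\mu\,dS ,
\end{equation}
where $\hat n$ is the outward normal and $\mu$ also denotes the density.

For a vector $\eta$ we write $\Phi(\eta)=\Phi(|\eta|)$. The function $\Phi$ is even and convex, with $t\Phi'(t)\le2\Phi(t)$. Consequently, for $r>0$,
\begin{equation}\label{eq:Phi}
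\min(r,r^2)\Phi(t)\le\Phi(rt)\le\max(r,r^2)\Phi(t),\qquad\Phi\Big(\sum_{j=1}^mt_j\Big)\le m\sum_{j=1}^m\Phi(t_j).
\end{equation}
Also $t^2/(2+|t|)\le\Phi(t)\le t^2/(1+|t|)$. We use these facts freely. From $|\Phi'|\le\min(1,\sqrt{2\Phi})$, treating $|u|\le1$ and $|u|>1$ separately, we get
\begin{equation}\label{eq:young}
|\Phi'(t)|\,|u|\le\epsilon\,\Phi(t)+3\epsilon^{-1}\Phi(u),\qquad0<\epsilon\le1 .
\end{equation}
Finally, $\psi(t)=t-\log(1+t)=\int_0^t\frac{s}{1+s}ds$ satisfies $\psi\ge\Phi/2$ on $(-1,\infty)$, and $\psi(t)\le t^2$ for $t\ge-1/2$.

We need the following regularity theorem \cite{Caffarelli,CE99}. Between positive H\"older densities on a flat torus, the optimal map for the quadratic cost is unique. It is a $C^1$ diffeomorphism $T=\mathrm{id}+v$, where $v$ is the gradient of a periodic function and $I+\nabla v$ is positive definite. We apply this to the even, $2M$-periodic extensions of $\mu$ and $\nu$; similar reflections are used in \cite{Jhaveri}. By uniqueness, $v_i$ is odd in $x_i$ and even in the other variables. Hence
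\begin{equation}\label{eq:faces}
v_i=0\quad\text{on }\{x_i=0\}\cup\{x_i=M\}.
\end{equation}
Since $\partial_iT_i>0$, the map $T$ restricts to a diffeomorphism of $Q$ that sends each face onto itself and pushes $\mu$ to $\nu$.

\subsection{What the entropy controls}

For $\zeta,\eta\in\R^d$, let $|\zeta\wedge\eta|$ be the area of the parallelogram they span, and set
\[
\beta(\zeta,\eta)=\frac{|\zeta\wedge\eta|^2}{2|\zeta|^2(|\zeta|+|\eta|)},\qquad\beta(0,\eta)=0 .
\]
Define $z=v-(p\circ T-p)$ and $\beta_i=\beta(D_ip,D_i(v-z))$, which are functions on $Q$.

\begin{lemma}\label{lem:deficit}
We have
\begin{equation}\label{eq:gain}
\sum_i\E\beta_i+\E|z|^2+\sum_{k:\,y_k\ge1}\E\,\Phi\big(\gamma_k(Av)_k\big)\le PH .
\end{equation}
If $\omega$ is a non-negative matrix with row and column sums at most $W$, then
\begin{equation}\label{eq:jac}
\sum_{i,j}\omega_{ij}\,\E\,\Phi(\partial_jv_i)\le2WH .
\end{equation}
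\end{lemma}

\begin{proof}
By change of variables, $H=\E[U\circ T-U-\log\det(I+\nabla v)]$. By \eqref{eq:ibp} and \eqref{eq:faces}, $\E[\dv v-v\cdot\nabla U]=0$. Adding these,
\begin{equation}\label{eq:identity}
H=\E\Tr\psi(\nabla v)+\E[U\circ T-U-v\cdot\nabla U].
\end{equation}
By \eqref{eq:concave}, the likelihood contributes at least $\sum_ky_k\psi(\gamma_k(Av)_k)$ to the last bracket.

For the prior, write $p'=p\circ T$. We have $z=\lambda(\nabla g^\lambda\circ T-\nabla g^\lambda)$ and $g^\lambda=g(p)+\frac\lambda2|\nabla g^\lambda|^2$. With \eqref{eq:subgrad} this gives
\[
g^\lambda\circ T-g^\lambda-v\cdot\nabla g^\lambda=\theta\sum_i\big(|D_ip'|-\sigma_i\cdot D_ip'\big)+\frac{|z|^2}{2\lambda}.
\]
Each summand is non-negative. If $D_ip\ne0$ and $D_ip'\neq0$, it is at least $(|D_ip'|^2-(\sigma_i\cdot D_ip')^2)/(2|D_ip'|)\ge\beta_i$; otherwise $\beta_i=0$. This proves \eqref{eq:gain}, and also $\E\Tr\Phi(\nabla v)\le2H$.

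Let the symmetric matrix $\nabla v$ have eigenvalues $t_m$ and orthonormal eigenvectors $o^m$. Since $\sum_m|o^m_io^m_j|\le1$ and $\Phi(0)=0$, Jensen's inequality gives
\[
\Phi(\partial_jv_i)\le\sum_m|o_i^mo_j^m|\,\Phi(t_m)\le\tfrac12\big(\Phi(\nabla v)_{ii}+\Phi(\nabla v)_{jj}\big).
\]
Summing against $\omega$ proves \eqref{eq:jac}.
\end{proof}

\subsection{A local Lyapunov inequality}

\begin{lemma}\label{lem:drift}
We have $\E x_i\le P$ for every $i$. There are $R\in[1,P]$ and $\kappa\in[1/P,1]$ with the following property. Let $w_{ij}=e^{-\kappa\dist(i,j)}$ and $\Omega_i=\{x\in Q:x_i,x_{i+e_1},\dots,x_{i+e_d}<R\}$. Then $\sum_jw_{ij}\le P$, and every Lipschitz $\varphi\ge0$ satisfies
\begin{equation}\label{eq:lyap}
\E\varphi\le P\,\E[\varphi\one_{\Omega_i}]+R\sum_jw_{ij}\,\E|\partial_j\varphi| .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$, write $w_j=w_{ij}$ and $W=\sum_jw_j\le(3/\kappa)^d$, and assume $\kappa\le1/(dB)$. For now $R>0$ is arbitrary. Let $h(t)=\min(t,R)$, acting componentwise on vectors, and put
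\[
h_j=h(x_j),\qquad m_l=\max_\alpha(h_{l+e_\alpha}-h_l)_+,\qquad\xi_j=w_jh_j .
\]
We first claim that
\begin{equation}\label{eq:mono}
\sigma_l\cdot D_lh(p)\ge d^{-1/2}\max_\alpha\big(h(p_{l+e_\alpha})-h(p_l)\big)_+ .
\end{equation}
If $D_lp=0$, both sides vanish. Otherwise all $d$ terms on the left are non-negative, because $h$ is non-decreasing. Let $t=\|D_lp\|_\infty$. A term attaining this maximum is at least $d^{-1/2}|h(p_l\pm t)-h(p_l)|$ for one of the two signs. By concavity, this is at least $d^{-1/2}(h(p_l+t)-h(p_l))$, which proves \eqref{eq:mono}.

Next, $\xi_{l+e_\alpha}-\xi_l=w_l(h_{l+e_\alpha}-h_l)+(w_{l+e_\alpha}-w_l)h_{l+e_\alpha}$ and $|w_{l+e_\alpha}-w_l|\le2\kappa w_{l+e_\alpha}$. Combining this with \eqref{eq:subgrad}, \eqref{eq:mono} and $\|p-x\|_\infty\le G$ gives
\[
\xi\cdot\nabla g^\lambda\ge\frac{\theta}{\sqrt d}\sum_lw_lm_l-2d\theta\kappa\sum_jw_jh_j-PW .
\]
Since $h_j\le x_j$, we have $\gamma_k(A\xi)_k\le\max_{j\in J_k}w_j$, so $\sum_ky_k\gamma_k(A\xi)_k\le B^2W$. Also $\dv\xi\le W$.

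By Hypothesis \ref{hyp}(iii), each pixel $j$ is reached from some $j'$ with $a_{j'}\ge1/B$ by at most $dB$ steps in the directions $+e_\alpha$. Thus $h_j\le Ba_{j'}h_{j'}+\sum_lm_l$, the sum being over this path. The weights along the path are at least $w_j/e$, and each pixel is used at most $P$ times as $j$ varies. Therefore
\[
\sum_jw_jh_j\le P_1\Big(\sum_ja_jw_jh_j+\frac\theta{\sqrt d}\sum_lw_lm_l\Big),
\]
where $1\le P_1\le P$ does not depend on $\kappa$ or $R$. Taking $\kappa=1/(4dBP_1)$, we conclude that
\begin{equation}\label{eq:drift}
\xi\cdot\nabla U-\dv\xi\ge\frac1{2P_1}\sum_jw_j\min(x_j,R)-P_2\quad\text{a.e.},
\end{equation}
where $P_2\le P$ does not depend on $R$.

The component $\xi_j$ vanishes on $\{x_j=0\}$ and is positive on $\{x_j=M\}$. Hence \eqref{eq:ibp} gives $\E[\varphi(\xi\cdot\nabla U-\dv\xi)]\le\E[\xi\cdot\nabla\varphi]$. The choice $\varphi=1$, $R=M$ yields $\E x_i\le2P_1P_2$. For $R=6P_1(P_2+1)$, the right side of \eqref{eq:drift} is at least $1-(P_2+1)\one_{\Omega_i}$, which yields \eqref{eq:lyap}.
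\end{proof}

\subsection{The prior}

\begin{lemma}\label{lem:prior}
$\displaystyle\sum_{\dist(i,j)\le dB}\E\,\Phi(v_i-v_j)\le PH$.
\end{lemma}

\begin{proof}
By summing along paths, it suffices to prove $\sum_i\E\Phi(D_iv)\le PH$. Let $t=1/G$ and $\rho=\sqrt dR+2$. In the regular case we may assume $M\ge R+1$ and $2\sqrt d\,\lambda G\le t/10$.

Fix $x\in\Omega_i$ with $\eta=D_iv(x)\ne0$. Let $x^0=x$, and for $\alpha=1,2$ let $x^\alpha\in Q$ be obtained from $x$ by raising pixel $i+e_\alpha$ by $t$. The three points $D_ix^\alpha$ form a right isosceles triangle with legs $t$, whose width is $t/\sqrt2$. One of them is therefore at distance at least $t/(2\sqrt2)$ from the line $\R\eta$. For this $\alpha$, the vector $\zeta=D_ip(x^\alpha)$ is within $t/10$ of $D_ix^\alpha$, so
\[
|\zeta\wedge\eta|\ge t|\eta|/4,\qquad|\zeta|\le\rho .
\]
Put $\eta'=D_i(v-z)(x^\alpha)$. If $|\eta'-\eta|\ge t|\eta|/(8\rho)$, then $\Phi(\eta)\le P\Phi(\eta'-\eta)$. Otherwise $|\zeta\wedge\eta'|\ge t|\eta|/8$ and $|\eta'|\le2|\eta|$, so that
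\[
\beta_i(x^\alpha)=\beta(\zeta,\eta')\ge\frac{t^2|\eta|^2}{128\rho^2(\rho+2|\eta|)}\ge\frac{\Phi(\eta)}P .
\]
In the first case we apply Jensen's inequality on the segment $[x,x^\alpha]$. In both cases, and trivially when $\eta=0$, we obtain
\[
\Phi(D_iv(x))\le P\sum_{\alpha=0}^2\big(\beta_i+|D_iz|^2\big)(x^\alpha)+P\sum_{\alpha=1}^2\int_0^1\Phi\big(\partial_{i+e_\alpha}D_iv(x+s(x^\alpha-x))\big)\,ds .
\]
Since $\partial_jU\le G$, the density of $\mu$ at $x$ is at most $e$ times its density at each point appearing on the right. Integrate over $\Omega_i$, translate the variables, and sum over $i$. Lemma \ref{lem:deficit} gives
\begin{equation}\label{eq:good}
\sum_i\E[\Phi(D_iv)\one_{\Omega_i}]\le PH .
\end{equation}

Now apply \eqref{eq:lyap} to $\varphi=\Phi(D_iv)$. By \eqref{eq:young}, $|\partial_j\varphi|\le\epsilon\varphi+3\epsilon^{-1}\Phi(\partial_jD_iv)$. With $\epsilon^{-1}=2R\sum_jw_{ij}$ the first term is absorbed, and
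\[
\E\Phi(D_iv)\le P\,\E[\Phi(D_iv)\one_{\Omega_i}]+P\sum_jw_{ij}\,\E\Phi(\partial_jD_iv).
\]
Sum over $i$ and use \eqref{eq:good} and \eqref{eq:jac}.
\end{proof}

\subsection{The likelihood}

\begin{lemma}\label{lem:lik}
$\displaystyle\sum_{k:\,y_k\ge1}\ \sum_{i\in J_k}\E\,\Phi(\gamma_kv_i)\le PH$.
\end{lemma}

\begin{proof}
We first prove a Hardy inequality: if $y_k\ge1$, $|J_k|\ge2$ and $F\in C^1(Q)$, then
\begin{equation}\label{eq:hardy}
\E\Phi(F/s_k)\le P\,\E\Phi(F)+P\sum_{j\in J_k}\E\Phi(\partial_jF).
\end{equation}
Write $s=s_k$, $\bar A_k=\sum_jA_{kj}\ge1/B$ and $s_*=1/(4GB^2)$. Let $\chi=\chi(s)$ equal $1$ for $s\le s_*/2$, vanish for $s\ge s_*$, and be linear in between. Set $\xi_j=(x_j+b/\bar A_k)\chi$ for $j\in J_k$, and $\xi_j=0$ otherwise. Then $0\le\xi_j\le Bs\chi$, $\xi\cdot\nabla s=s\chi$, and
\[
\dv\xi=|J_k|\chi+s\chi'\ge2\chi-2\cdot\one_{\{s\ge s_*/2\}} .
\]
The rows other than $k$ contribute non-negative terms to $-\xi\cdot\nabla U$, so by \eqref{eq:forces}
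\[
-\xi\cdot\nabla U\ge(y_k\gamma_ks-GB^2s)\chi\ge(1-s-GB^2s)\chi\ge\chi/2 .
\]
For $\varphi=\Phi(F/s)$, the bound $t\Phi'(t)\le2\Phi(t)$ and \eqref{eq:young} with $\epsilon=1/(4B^2)$ give
\[
\xi\cdot\nabla\varphi\ge-2\chi\varphi-B\chi\,|\Phi'(F/s)|\sum_{j\in J_k}|\partial_jF|\ge-\tfrac94\chi\varphi-P\sum_{j\in J_k}\Phi(\partial_jF).
\]
The right side of \eqref{eq:ibp} is non-positive, because $\xi_j\ge0$ and $\xi_j=0$ on $\{x_j=M\}$. The last three displays therefore give
\[
\tfrac14\E[\chi\varphi]\le2\E[\varphi\one_{\{s\ge s_*/2\}}]+P\sum_{j\in J_k}\E\Phi(\partial_jF).
\]
On $\{s\ge s_*/2\}$ we have $\varphi\le P\Phi(F)$, and \eqref{eq:hardy} follows.

For $i\in J_k$ we have $\bar A_kv_i=(Av)_k+\sum_jA_{kj}(v_i-v_j)$. Hence
\[
\Phi(\gamma_kv_i)\le P\,\Phi(\gamma_k(Av)_k)+P\sum_{j\in J_k\setminus\{i\}}\Phi\big((v_i-v_j)/s_k\big).
\]
The last sum is empty if $|J_k|=1$. Otherwise apply \eqref{eq:hardy} with $F=v_i-v_j$. Summing over $k$ and $i$, we conclude by Lemmas \ref{lem:deficit} and \ref{lem:prior}.
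\end{proof}

\subsection{The positivity constraint}

\begin{proposition}\label{prop:key}
In the regular case,
\[
\sum_i\E\,\Phi(v_i)+\sum_{k:\,y_k\ge1}\ \sum_{i\in J_k}\E\,\Phi(v_i/s_k)\le PH .
\]
\end{proposition}

\begin{proof}
Let $\mathcal S=\sum_i\E\Phi(v_i)<\infty$. Apply \eqref{eq:ibp} with $\varphi=1$ and $\xi_i=\Phi(v_i)$. The boundary term vanishes by \eqref{eq:faces}, so \eqref{eq:subgrad} and \eqref{eq:forces} give
\[
\sum_ia_i\E\Phi(v_i)\le\sum_i\E|\Phi'(v_i)\partial_iv_i|+\theta\sum_i\E|D_i\xi|+\sum_{k,i}y_kA_{ki}\,\E[\gamma_k\Phi(v_i)] .
\]
Let $0<\epsilon\le1$. We bound the first sum by \eqref{eq:young} and \eqref{eq:jac}. For the second we use
\[
|\Phi(v_i)-\Phi(v_j)|\le\big(|\Phi'(v_i)|+|\Phi'(v_j)|\big)|v_i-v_j|,
\]
then \eqref{eq:young} and Lemma \ref{lem:prior}. For the third we use Lemma \ref{lem:lik} and the inequality $\gamma\Phi(t)\le\epsilon\Phi(t)+\epsilon^{-1}\Phi(\gamma t)$, which is trivial for $\gamma\le\epsilon$ and follows from \eqref{eq:Phi} for $\gamma>\epsilon$. The result is
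\[
\sum_ia_i\E\Phi(v_i)\le P(\epsilon\mathcal S+\epsilon^{-1}H).
\]
Hypothesis \ref{hyp}(iii) and Lemma \ref{lem:prior} give $\mathcal S\le P\sum_ia_i\E\Phi(v_i)+PH$. Hence $\mathcal S\le P_3(\epsilon\mathcal S+\epsilon^{-1}H)$, where $1\le P_3\le P$ does not depend on $\epsilon$. Taking $\epsilon=1/(2P_3)$ shows that $\mathcal S\le PH$. Finally, $1/s_k\le\gamma_k+1$, so Lemma \ref{lem:lik} bounds the second sum in the statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In the regular case, the moment bound is in Lemma \ref{lem:drift} and \eqref{eq:T} is in Proposition \ref{prop:key}.

For \eqref{eq:PI}, let $\varphi\in C^2(Q)$ have mean zero and take $\nu=(1+\tau\varphi)\mu$ with $\tau\downarrow0$. Then $H=\frac12\tau^2\Var_\mu\varphi+O(\tau^3)$ and $\E|v|^2\le(M+2)KH=O(\tau^2)$. Thus
\[
\tau\Var_\mu\varphi=\E[\varphi\circ T-\varphi]=\E[v\cdot\nabla\varphi]+O(\tau^2).
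\]
Multiply by $K\tau$ and use $qt\le\Phi(t)+1-\sqrt{1-q^2}$ with $q=K\tau\partial_i\varphi$ and $t=v_i$. This gives
\[
K\tau^2\Var_\mu\varphi\le KH+\tfrac12K^2\tau^2\,\E|\nabla\varphi|^2+O(\tau^3),
\]
and \eqref{eq:PI} follows.

In general, choose regular parameters $\lambda_r\downarrow\lambda$, $b_r\downarrow b$ and $M_r\uparrow M$, allowing constant sequences. The unnormalised densities are dominated by the integrable function $e^{-U^{1,1}}$, so the corresponding measures $\mu_r$ converge to $\mu$ in total variation. The moment bound passes to the limit. So does \eqref{eq:PI} for smooth bounded functions with bounded gradient, and it extends to Lipschitz functions by approximation.

If $F=d\nu/d\mu$ is Lipschitz and bounded between positive constants, the measures $\nu_r\propto F\mu_r$ satisfy $\nu_r\to\nu$ and $H(\nu_r|\mu_r)\to H(\nu|\mu)$. Any weak limit point of their couplings then satisfies \eqref{eq:T}. Finally, any $F$ of finite entropy can be approximated by such densities, in $L^1(\mu)$ and with convergence of the entropy: first truncate, and then approximate boundedly almost everywhere. A second weak limit completes the proof.
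\end{proof}

\section{Proofs for the MCMC methods}\label{app:alg}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
\emph{Step 1: reduction to one-coordinate entropies.} We start in the regular case. Let $\nu_{-i}$ be the marginal of $\nu$ on the pixels other than $i$. Let $\nu^i$ be the law obtained from $\nu$ by redrawing $x_i$ from its conditional distribution under $\mu$, and put $H_i=H(\nu|\nu^i)$. We will prove
\begin{equation}\label{eq:AT}
H\le PM\sum_iH_i .
\end{equation}
Let $\ell_t(q)=t^{-1}\log(1+tq)$. For a continuous function $q>-1/t$ on $Q$, the variational formula for entropy and $\log(1+s)\le s$ give
\begin{equation}\label{eq:DV}
\E_\nu\ell_t(q)\le H_i/t+\E_{\nu^i}q .
\end{equation}
Write $S=T^{-1}=\mathrm{id}+u$, and define
\[
q_i=-u_i\partial_iU_0,\qquad r_{ki}=\gamma_kA_{ki}u_i,\qquad\text{so that}\qquad-u_i\partial_iU=q_i+\sum_ky_kr_{ki}.
\]
We have $|q_i|\le GM$. Since $u_i\ge-x_i$, the negative parts satisfy $\sum_i(r_{ki})_-\le1$.

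By change of variables, $H=\E_\nu[\log\det\nabla S+U-U\circ S]$. The matrix $\nabla S$ is symmetric and positive definite. Hadamard's inequality, the convexity of $U_0$ and \eqref{eq:concave} therefore give
\begin{equation}\label{eq:had}
H\le\sum_i\E_\nu\log(1+\partial_iu_i)+\sum_i\E_\nu q_i+\sum_ky_k\,\E_\nu\log\Big(1+\sum_ir_{ki}\Big).
\end{equation}
Apply \eqref{eq:DV} with $t=1$, and integrate by parts in $x_i$ under $\nu^i$. As $u_i$ vanishes at $x_i=0$ and $x_i=M$,
\[
\E_\nu\log(1+\partial_iu_i)\le H_i+\E_{\nu^i}[u_i\partial_iU]=H_i-\E_{\nu^i}q_i-\sum_ky_k\,\E_{\nu^i}r_{ki}.
\]
Now let $0<t\le1/(2GM)$. Apply \eqref{eq:DV} to $q_i$ and to each $r_{ki}$ with $i\in J_k$, and substitute in \eqref{eq:had}:
\begin{equation}\label{eq:errors}
H\le\frac Pt\sum_iH_i+\sum_i\E_\nu[q_i-\ell_t(q_i)]+\sum_ky_k\,\E_\nu\Delta_k,
\end{equation}
where $\Delta_k=\log(1+\sum_ir_{ki})-\sum_i\ell_t(r_{ki})$.

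\emph{Step 2: absorbing the errors.} For $tq\ge-1/2$ we have $q-\ell_t(q)=\psi(tq)/t\le tq^2$. Hence
\[
q_i-\ell_t(q_i)\le tG^2(M+2)\Phi(u_i),\qquad\Delta_k\le t\rho_k^2,\quad\text{where }\rho_k=\sum_i|r_{ki}| .
\]
Suppose that $\rho_k\ge31$, so that $r_+=\sum_i(r_{ki})_+\ge30$. On $\R_+$ the function $\ell_t$ is subadditive and at least $\ell_{1/2}$, and on $[-1,0]$ we have $\ell_t(r)\ge2r$. Thus
\[
\sum_i\ell_t(r_{ki})\ge2\log(1+r_+/2)-2\ge\log(1+r_+),
\]
and $\Delta_k\le0$. In all cases, then, $\Delta_k\le31^2\,t\min(\rho_k,1)^2$.

Let $\bar u_k=\sum_iA_{ki}|u_i|$, so that $\rho_k\le\bar u_k/s_k$ and $|s_k\circ S-s_k|\le\bar u_k$. Either $s_k\ge\frac12s_k\circ S$ or $\bar u_k\ge\frac12s_k\circ S$. In both cases $\min(\rho_k,1)\le\min(2\bar u_k/(s_k\circ S),1)$. It follows that
\[
\Delta_k\le Pt\sum_{i\in J_k}\Phi\Big(\frac{u_i}{s_k\circ S}\Big).
\]
The map $S$ pushes $\nu$ to $\mu$, and $u=-v\circ S$. By Proposition \ref{prop:key}, the last two sums in \eqref{eq:errors} total at most $P_4MtH$ for some $G\le P_4\le P$. Taking $t=1/(2P_4M)$ proves \eqref{eq:AT}.

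\emph{Step 3: contraction.} By the chain rule, $H_i=H-H(\nu_{-i}|\mu_{-i})$. Hence \eqref{eq:AT} reads
\[
\frac1n\sum_iH(\nu_{-i}|\mu_{-i})\le\Big(1-\frac1{PMn}\Big)H(\nu|\mu).
\]
The left side is jointly lower semicontinuous in $(\nu,\mu)$. The approximations in the proof of Theorem \ref{thm:main} therefore extend the inequality to $\mu=\pi_M$ and all $\nu$. Since $\nu\Gamma_M=\frac1n\sum_i\nu^i$ and $H(\nu^i|\mu)=H(\nu_{-i}|\mu_{-i})$, convexity of the entropy gives \eqref{eq:contract}.

\emph{Step 4: mixing time.} Under $\pi$, each $x_i$ is non-negative and log-concave with mean at most $P$. By Borell's lemma, $\pi(x_i>M)\le Pe^{-M/P}$. For $M=K\log(n/\varepsilon)$, a union bound gives $\|\pi_M-\pi\|_{\rm TV}\le\varepsilon/2$.

We have $-s\le-\log\varrho(s)\le1+\log_+(1/s)$, and $A$ has at most $Bn$ rows. Hence $\E_{\nu_0}U^{0,0}\le Pn$, and $U^{0,0}\ge-PMn$ on $Q$. It follows that
\[
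H(\nu_0|\pi_M)=\E_{\nu_0}U^{0,0}+\log\int_Qe^{-U^{0,0}}\le KMn .
\]
After $N\ge K^3n\log^2(n/\varepsilon)$ steps, the entropy is at most $KMn(\varepsilon/n)^K\le\varepsilon^2/2$, as $n\ge4$ and $K$ is large. Pinsker's inequality gives the claim.

\emph{Step 5: cost of an update.} The conditional density $q$ of $x_i$ can be evaluated, up to normalisation, in $P$ operations. By \eqref{eq:forces}, which also holds almost everywhere for $\lambda=b=0$, we have $(\log q)'\ge-G$ on $(0,M)$ and $(\log q)'\le P$ on $(1,M)$. These bounds imply $\sup q\le P$. The first also shows that $q$ is at most $e$ times its maximum over a grid of mesh $1/G$ containing $M$. This constant envelope is computed in $PM$ operations, and rejection sampling from it accepts with probability at least $1/(PM)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:myula}]
Let $\mu=\pi^{0,b}$ and $V=U^{0,b}$, and write $\mathcal H(\nu)=\int\nu\log\nu\,dx$. Let $\nu_m$ be the law of $X_m$, and $\nu_m'$ that of $X_m'=\operatorname{abs}(X_m-\delta\nabla U^{\lambda,b}(X_m))$. By symmetry of the Gaussian, $\nu_{m+1}$ is the law of $\operatorname{abs}(X_m'+\sqrt{2\delta}Z_{m+1})$.

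The map $\operatorname{abs}$ does not increase distances to points of $\R_+^n$. The potential $U^{\lambda,b}$ is convex, with $|\nabla U^{\lambda,b}|^2\le Pn/b^2$ and $0\le V-U^{\lambda,b}\le\lambda G^2n/2$. Expanding the square in an optimal coupling of $\nu_m$ and $\mu$ gives
\begin{equation}\label{eq:gradstep}
W_2^2(\nu_m',\mu)\le W_2^2(\nu_m,\mu)-2\delta\,(\E_{\nu_m}V-\E_\mu V)+Pn\delta(\lambda+\delta/b^2).
\end{equation}
For the Gaussian step we claim that
\begin{equation}\label{eq:heatstep}
W_2^2(\nu_m,\mu)\le W_2^2(\nu_{m-1}',\mu)-2\delta\,(\mathcal H(\nu_m)-\mathcal H(\mu)).
\end{equation}
When $\nu_m$ is the convolution of $\nu_{m-1}'$ with $\mathcal N(0,2\delta I)$ on $\R^n$, the measures have finite second moments and $\mathcal H(\mu)$ is finite, this is \cite[Lemma 5]{DMM}. To reduce to that case, multiply all coordinates by independent random signs. This preserves $W_2$ distances between measures on $\R_+^n$, lowers each $\mathcal H$ by $n\log2$, and turns the reflected step into a convolution.

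Add \eqref{eq:gradstep} and \eqref{eq:heatstep} and sum over $m=1,\dots,N$. The two differences combine to give $H(\nu_m|\mu)$. By Theorem \ref{thm:main} and log-concavity, $\E_\mu|x|^2\le Pn$, so $W_2^2(\nu_0',\mu)\le P(|x_0|^2+n+n\delta^2/b^2)$. By convexity of the entropy,
\[
H(\bar\nu_N|\mu)\le\frac1N\sum_{m=1}^NH(\nu_m|\mu)\le Pn\,\mathcal E .
\]

It remains to compare $\mu$ with $\pi$. The function $F=U^{0,0}-V$ satisfies $0\le F\le\sum_ky_k\log(1+b/(Ax)_k)$. Since $\partial_jV\le G$, the conditional densities of $x_j$ under $\mu$, and hence its marginal density, are at most $G$. Using $(Ax)_k\ge x_j/B$ for any $j\in J_k$, and Jensen's inequality,
\[
H(\pi|\mu)=-\E_\pi F-\log\E_\mu e^{-F}\le\E_\mu F\le Pn\,b\log(e/b).
\]
By \eqref{eq:T} and Jensen's inequality, $\Phi(\cW(\nu,\mu))\le PH(\nu|\mu)/n$ for every $\nu$. Apply this to $\bar\nu_N$ and to $\pi$, and conclude using $\Phi^{-1}(t)\le t+\sqrt{2t}$ and the triangle inequality.
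\end{proof}

\section{Proof of the anisotropic lower bound}\label{app:aniso}

\begin{proof}[Proof of Proposition \ref{prop:aniso}]
Take $\Lambda=(\Z/4L\Z)^2$ with $L=\lceil\exp(c_0B^{2/3})\rceil$, and $\theta=3/4$. Call a pixel \emph{bright} if both coordinates are even, a \emph{hub} if both are odd, and a \emph{link} otherwise. Let $y=B$ on the bright pixels and $y=0$ elsewhere. Hypothesis \ref{hyp} holds. Writing $i,h,l$ for bright pixels, hubs and links, and $V(t)=t/4+3|t|/4$, the anisotropic potential equals
\[
\sum_i(4x_i-B\log x_i)+\sum_{h\sim l}V(x_h-x_l)+\frac32\sum_{i\sim l}(x_l-x_i)_+ .
\]
On the hubs and links write $x=m+\phi$, where $m$ is their average value. The posterior density of $m$ is proportional to
\[
Z(m)=\widetilde\E\Big[\one_{\{m+\phi\ge0\}}\exp\Big(-\frac32\sum_{i\sim l}(m+\phi_l-x_i)_+\Big)\Big]\le1 .
\]
Under $\widetilde\E$, the $x_i$ are independent Gamma variables with shape $B+1$ and rate $4$. The field $\phi$ is independent of them, with density proportional to $\exp(-\sum_{h\sim l}V(\phi_h-\phi_l))$ on the fields of average zero.

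Integrating out the links leaves a gradient model for the hubs, on a torus of side $2L$, with edge potential $|t|/2-\log(2-e^{-|t|/2})$. This potential is even and convex, and its second derivative is positive almost everywhere. For such potentials, \cite[Theorem 1.4]{MP} states that every height difference has variance $O(\log L)$. These differences are symmetric and log-concave, so with probability at least $0.9$ they are all $O(\log^{3/2}L)$.

Given the hubs, a link lies at distance more than $r$ from the interval spanned by its two hubs with probability at most $e^{-r}$. Hence, for small $c_0$ and large $B$, we have $\|\phi\|_\infty\le B/16$ with probability at least $0.8$. Each $x_i$ is below $3B/16$ with probability exponentially small in $B$, so $\min_ix_i\ge3B/16$ with probability at least $0.9$.

It follows that $Z\ge1/2$ on $[B/16,B/8]$. The density of $m$ is therefore at most $32/B$, and its variance is at least $(B/32)^2/12$. As $m$ is linear with $|\nabla m|^2=4/(3n)$, the Poincar\'e constant is at least $n\ge L$ for large $B$.
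\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALZ} F.~Ascolani, H.~Lavenant and G.~Zanella, \emph{Entropy contraction of the Gibbs sampler under log-concavity}, arXiv:2410.00858.

\bibitem{BBCG} D.~Bakry, F.~Barthe, P.~Cattiaux and A.~Guillin, \emph{A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case}, Electron. Commun. Probab. 13 (2008), 60--66.

\bibitem{BK} K.~Balasubramanian and S.~Kasiviswanathan, \emph{A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures}, arXiv:2610.07728.

\bibitem{BKL} P.~Bizeul, B.~Klartag and J.~Lehec, \emph{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture}, arXiv:2610.05474.

\bibitem{Caffarelli} L.~A.~Caffarelli, \emph{The regularity of mappings with a convex potential}, J. Amer. Math. Soc. 5 (1992), 99--104.

\bibitem{deloc} Y.~Chen, X.~Cheng, J.~Niles-Weed and J.~Weare, \emph{Convergence of unadjusted Langevin in high dimensions: delocalization of bias}, arXiv:2408.13115.

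\bibitem{CE99} D.~Cordero-Erausquin, \emph{Sur le transport de mesures p\'eriodiques}, C. R. Acad. Sci. Paris S\'er. I Math. 329 (1999), 199--202.

\bibitem{CE02} D.~Cordero-Erausquin, \emph{Some applications of mass transport to Gaussian-type inequalities}, Arch. Ration. Mech. Anal. 161 (2002), 257--269.

\bibitem{CE17} D.~Cordero-Erausquin, \emph{Transport inequalities for log-concave measures, quantitative forms, and applications}, Canad. J. Math. 69 (2017), 481--501.

\bibitem{DZ} J.-D.~Deuschel and L.~Zambotti, \emph{Bismut--Elworthy's formula and random walk representation for SDEs with reflection}, Stochastic Process. Appl. 115 (2005), 907--925.

\bibitem{DMM} A.~Durmus, S.~Majewski and B.~Miasojedow, \emph{Analysis of Langevin Monte Carlo via convex optimization}, J. Mach. Learn. Res. 20 (2019), paper 73.

\bibitem{Faye} E.~C.~Faye, M.~D.~Fall, N.~Dobigeon and E.~Barat, \emph{Bregman geometry-aware split Gibbs sampling for Bayesian Poisson inverse problems}, arXiv:2511.12257.

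\bibitem{Flock} R.~Flock, S.~Liu, Y.~Dong and X.~T.~Tong, \emph{Local MALA-within-Gibbs for Bayesian image deblurring with total variation prior}, arXiv:2409.09810.

\bibitem{Jhaveri} Y.~Jhaveri, \emph{On the (in)stability of the identity map in optimal transportation}, arXiv:1710.03708.

\bibitem{Klatzer} T.~Klatzer, S.~Melidonis, M.~Pereyra and K.~C.~Zygalakis, \emph{Efficient Bayesian computation using plug-and-play priors for Poisson inverse problems}, arXiv:2503.16222.

\bibitem{KV} Y.~Kook and S.~S.~Vempala, \emph{A unified complexity bound for logconcave sampling}, arXiv:2606.12694.

\bibitem{LiuChewi} L.~Liu and S.~Chewi, \emph{A proximal gradient algorithm for composite log-concave sampling}, arXiv:2605.12461.

\bibitem{MP} A.~Magazinov and R.~Peled, \emph{Concentration inequalities for log-concave distributions with applications to random surface fluctuations}, arXiv:2006.05393.

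\bibitem{source} S.~Melidonis, P.~Dobson, Y.~Altmann, M.~Pereyra and K.~C.~Zygalakis, \emph{Efficient Bayesian computation for low-photon imaging problems}, SIAM J. Imaging Sci. 16 (2023), 1195--1234; arXiv:2206.05350.

\bibitem{MTM} M.~Morzfeld, X.~T.~Tong and Y.~M.~Marzouk, \emph{Localization for MCMC: sampling high-dimensional posterior distributions with local structure}, arXiv:1710.07747.

\bibitem{OpenAI} OpenAI, \emph{Subpolynomial query complexity for well-conditioned log-concave sampling}, preprint, github.com/openai/math, September 2026.

\bibitem{Talagrand} M.~Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. 6 (1996), 587--600.

\bibitem{WCC} R.~Wang, X.~Chen and S.~Chewi, \emph{Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference}, arXiv:2602.22369.

\bibitem{XinZhang} Y.~Xin and Z.~Zhang, \emph{Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling}, arXiv:2609.40193.

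\end{thebibliography}

\end{document}
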